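# Factored Policies for Parametric Task Families: $\varepsilon^{-m/2}$ Factors Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong policy gradient methods such as LPG-FTW write each task's policy parameters as a linear combination of $k$ shared factors. They are tested on tasks generated by a few physical parameters, with $k$ chosen by hand. We ask how many factors a smooth $m$-parameter family of tasks needs. For softmax policies that are $\varepsilon$-optimal from every state, and a fixed discount factor, the worst-case answer is $(\Theta(1/\varepsilon))^{m/2}$, with no dependence on the numbers of states and actions. This is about the square root of the size needed by a library of policies, and polynomially less than the rank needed to factor the value functions. The proof rests on a result in approximation theory: rational functions of degree $n\ge m$ approximate convex 1-Lipschitz functions on the $m$-dimensional unit ball with worst-case error $\Theta(m^2/n^2)$. This extends Popov's univariate rate to every dimension, and is sharp in both $m$ and $n$.

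## 1 Introduction

An agent that faces many related control problems should share knowledge among them. LPG-FTW [16] does so through a dictionary $L\in\mathbb R^{d\times k}$: task $t$ uses the policy parameters $Ls^{(t)}$, and training searches only over the $k$ coefficients $s^{(t)}$. The number $k$ therefore governs both the size of that search and the set of tasks the agent can solve.

Mendez et al. [16] evaluate LPG-FTW on tasks obtained by varying gravity (one parameter) or four body parts (four parameters). They use five factors, except in one body-parts domain that turned out to need ten. This suggests a question that their convergence analysis does not address: *if the tasks are generated by $m$ parameters, how many factors do their policies need?*

One might hope for about $m$, at least when the rewards are affine in the parameters. We show that this is false. At the other extreme, one can store a policy for each point of an $\varepsilon$-net, using about $\varepsilon^{-m}$ factors. Improving on the net is difficult because each state switches actions along its own boundaries in parameter space, while one coefficient vector must serve all states at once.

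We prove that the correct order is $\varepsilon^{-m/2}$. The coefficients can even be universal: the monomials of degree $O(m/\sqrt\varepsilon)$ in the task parameters work for every family. Polynomials of that degree approximate value functions only to within about $\sqrt\varepsilon$. We show that *ratios* of such polynomials reach accuracy $\varepsilon$, and a positive denominator can be cleared without changing which action is preferred.

## 2 Related work

Earlier work on sharing policies across tasks falls into two groups.

The first group learns a factorization. ELLA [19] does so in supervised learning, PG-ELLA [5] and LPG-FTW [16] do so for policies, and Isele et al. [15] infer the coefficients from task descriptors. These methods take $k$ as given. Sample complexity analyses likewise assume linear structure, for example in the rewards [1] or in the optimal policy [11]. We derive the size of that structure from the way the tasks are generated.

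The second group stores a library of policies. The guarantee for successor features [2] is linear in the distance to the nearest stored task, which leads to about $\varepsilon^{-m}$ policies. For affine rewards and a *single* start distribution, polytope approximation [7, 12] reduces this to $O(\varepsilon^{-m/2})$. That library depends on the start distribution, and Section 6 shows that no library of this size can serve every state.

Our main tool belongs to rational approximation. Newman [17] showed that rational functions handle a kink far better than polynomials do. Popov [18] proved the rate $n^{-2}$ for univariate functions whose derivative has bounded variation, which include the convex Lipschitz functions. In $m$ variables, DeVore and Yu [10] obtain the uniform rate $n^{-2}$ when the second derivatives lie in $L_p$ with $p>m/2$. The second derivatives of a convex function are in general only measures, and we know of no earlier proof of this rate for convex functions in arbitrary dimension.

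Several ingredients of our proofs are classical. Barvinok [3] used polynomials of degree about $\varepsilon^{-1/2}$ to approximate convex bodies by polytopes. Fang and Fawzi [14] obtained a rate $(m/n)^2$ for sums of squares on the sphere using squared polynomial kernels. Our kernel is built for an arbitrary measure, from the three-term recurrence for orthogonal polynomials [13] and a commutator calculation like the one behind the IMS localization formula [21]. Clearing denominators to represent signs is a technique of Beigel et al. [4]. Our lower bounds use the standard packing of convex functions [6, 12].

## 3 Reinforcement learning with softmax policies

We consider Markov decision processes with a finite state set $\mathcal X$, a finite action set $\mathcal U$, transitions $T$, rewards $R$ and discount $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings, and $\operatorname{gap}(x,u)=V^*(x)-Q^*(x,u)$. Telescoping the Bellman equation gives

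$$V^*(x)-V^\pi(x)=\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^i\operatorname{gap}(x_i,u_i)\ \Big|\ x_0=x\Big].\tag{1}$$

A policy is *$\varepsilon$-optimal* if this difference is at most $\varepsilon$ for every $x$.

The softmax policy with parameters $\theta\in\mathbb R^{d}$, $d=|\mathcal X||\mathcal U|$, is $\pi_\theta(u\mid x)\propto\exp\theta_{x,u}$. If $\theta=Ls$, the logit of $(x,u)$ is $L_{x,u}\cdot s$, where $L_{x,u}$ is a row of $L$. Factored log-linear policies over any fixed features also have logits of this form, so our lower bound covers them too.

## 4 The dictionary size problem

Let $B$ be the closed Euclidean unit ball in $\mathbb R^m$. A *smooth family* assigns to each $w\in B$ a task $\langle\mathcal X,\mathcal U,T_w,R_w,\gamma\rangle$, subject to two assumptions:

**A.** The rewards satisfy $|R_w(x,u)|\le1$.

**B.** $R_w$ and $T_w$ are twice continuously differentiable in $w$. For every unit direction $e$ and $j\in\{1,2\}$, we have $|\partial_e^jR_w(x,u)|\le1$ and $\|\partial_e^jT_w(\cdot\mid x,u)\|_1\le1$.

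Let $K(m,\varepsilon,\gamma)$ be the least $k$ with the following property. Every smooth family, with any numbers of states and actions, has a dictionary $L\in\mathbb R^{d\times k}$ such that each task $w$ has some $s\in\mathbb R^k$ for which $\pi_{Ls}$ is $\varepsilon$-optimal.

## 5 Factored policies with polynomial coefficients

Our construction fixes the coefficients in advance and solves for the dictionary one state at a time. It requires only that poor actions receive nonpositive logits and that the logits have a positive sum.

> **Algorithm 1.** BuildDictionary$(\mathcal W\subseteq B,\ \varepsilon)$
>
> 1. Set $r=\lceil\sqrt{8H^4/\varepsilon}\,\rceil$. Let $s(w)$ be the vector of all monomials in $w$ of degree at most $8mr$.
> 2. For each state $x$, find rows $(L_{x,u})_{u\in\mathcal U}$ such that, for all $w\in\mathcal W$,
> $$\sum_uL_{x,u}\cdot s(w)\ge1,\qquad L_{x,u}\cdot s(w)\le0\ \text{ whenever }\operatorname{gap}_w(x,u)\ge\frac{6H^3}{r^2}.\tag{2}$$
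> 3. Multiply $L$ by $|\mathcal U|\ln(|\mathcal U|r^2)$ and return it.

For a finite set of tasks, Step 2 is a linear program in $k|\mathcal U|$ variables per state.

### 5.1 Connections to LPG-FTW

As in LPG-FTW, the coefficients of a task never change, and only $L$ responds to later tasks. The number of factors does not grow with the number of tasks. Unlike LPG-FTW, Algorithm 1 uses the descriptor $w$ and the gaps of every task. Its role is to establish what a dictionary of a given size can represent.

### 5.2 Theoretical guarantees

We establish that 1) Algorithm 1 always succeeds, 2) its number of factors is optimal up to a constant per task parameter when $\gamma$ is fixed, and 3) the underlying approximation rate is sharp. Appendix A contains the full proofs.

**Proposition 1.** *For every smooth family and $0<\varepsilon\le1$, the constraints (2) are feasible with $\mathcal W=B$. For any $\mathcal W$ and any output $L$, the policy $\pi_{Ls(w)}$ is $\varepsilon$-optimal for every $w\in\mathcal W$. Consequently,*
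$$K(m,\varepsilon,\gamma)\le\left(\frac{100H^2}{\sqrt\varepsilon}\right)^m.$$

*Proof sketch.* After adding a common quadratic, each $Q^*_w(x,u)$ is convex and Lipschitz in $w$. We apply the lemma below to its tangent planes, pooled over all actions. This gives a rational lower approximation to the optimal value. Comparing each action with it and clearing denominators yields (2). ∎

The lemma says that polynomial weights of low degree can select a near-maximum among any number of affine functions.

**Lemma 1.** *Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^m$ with gradients of norm at most 1, and let $f=\max_i\ell_i$. For every integer $r\ge1$ and every $\eta>1/r^2$, there are sums of squares of polynomials $W_1,\dots,W_N$, each of degree at most $4mr-2$, such that*
$$\sum_iW_i(w)\big(f(w)-\ell_i(w)\big)<\eta\sum_iW_i(w)\qquad\text{for all }w\in B.$$

*Proof sketch.* By duality, it suffices to satisfy the inequality on average over an arbitrary measure. We use the squared kernel of an operator that gradually cuts off the orthogonal polynomials of that measure over $r$ degrees. The average error is an inner product of two commutators. Multiplication by a coordinate connects only adjacent degrees, so only those blocks contribute, and on them each commutator carries a factor $1/r$. ∎

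**Proposition 2.** *For $\gamma\ge1/2$ and $0<\varepsilon\le1/256$,*
$$K(m,\varepsilon,\gamma)>\frac18\left(\frac1{16\sqrt\varepsilon}\right)^m.$$
*The bound holds for a family with fixed deterministic transitions and rewards affine in $w$. It holds even if the loss need only be at most $\varepsilon$ on average over a random task and a random start state.*

*Proof sketch.* On a set of tasks with spacing of order $\sqrt\varepsilon$, a two-step problem can prescribe the correct first action arbitrarily. We include one start state for each prescription. Linear functions of $k$ coefficients produce too few sign patterns to approximate most of them. ∎

Together, Propositions 1 and 2 give, for all $m$ and in the range of Proposition 2,
$$\frac1{128\sqrt\varepsilon}\le K(m,\varepsilon,\gamma)^{1/m}\le\frac{100H^2}{\sqrt\varepsilon}.$$

For the third result, let $\mathcal R_n(f)=\inf\sup_B|f-P/Z|$, where the infimum is over polynomials $P,Z$ of total degree at most $n$ with $Z>0$ on $B$.

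**Proposition 3.** *For all integers $n\ge m\ge1$,*
$$\frac{m^2}{484\,n^2}\le\sup\big\{\mathcal R_n(f):f\text{ convex and 1-Lipschitz on }B\big\}\le\frac{64\,m^2}{n^2}.$$

*Proof sketch.* The approximant is $\sum_iW_i\ell_i/\sum_iW_i$. The lower bound compares a packing of convex functions with the dimension of a space of polynomials. ∎

## 6 Comparison with other forms of shared knowledge

We compare factored policies with two baselines. The first stores whole policies and selects one per task. The second factors the optimal value functions. The proofs are in Appendix B.

**Proposition 4.** *Let $0<\varepsilon\le1/5$. Every smooth family has a library of at most $(1+4H^2/\varepsilon)^m$ policies containing an $\varepsilon$-optimal policy for each task. Some smooth family requires at least $(5\varepsilon)^{-m}$ policies.*

**Proposition 5.** *Let $\gamma\ge1/2$ and $0<\varepsilon\le1$. There is a smooth family for which any factorization with $k\ge1$ factors and $|Q^*_w(x,u)-L_{x,u}\cdot s(w)|\le\varepsilon$ for all $w,x,u$ has $k\ge c_m\varepsilon^{-2m/3}$. Here the map $s$ is arbitrary, and $c_m>0$ depends only on $m$.*

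For fixed $m$ and $\gamma\ge1/2$, the worst-case sizes are as follows.

| Shared knowledge | Size |
|---|---|
| Library of policies | $\Theta(\varepsilon^{-m})$ |
| Factored value functions | $\Omega(\varepsilon^{-2m/3})$ |
| Factored softmax policies | $\Theta(\varepsilon^{-m/2})$ |

In particular, Proposition 1 cannot be obtained by approximating $Q^*$ uniformly in a linear space and acting greedily.

## Conclusion

We showed that smooth $m$-parameter task families need on the order of $\varepsilon^{-m/2}$ policy factors in the worst case, and that monomial coefficients attain this order. Combining policies linearly in parameter space is thus polynomially more compact than selecting among them or factoring their values.

The result has three limitations. First, it concerns softmax policies, whereas the experiments of [16] use Gaussian policies, for which we have not determined the rate. Second, it concerns representation: we do not bound the norm of $L$, or show that policy gradients find such a dictionary. Third, we do not claim that the power of $H$ in Proposition 1 is optimal.

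## Broader Impact

This work is theoretical. Its lower bound cautions that a small number of physical parameters does not by itself justify a small dictionary, which matters when a controller must work across a whole range of operating conditions.

## A Proofs of theoretical guarantees

We begin with two claims that lead to Lemma 1. For a nonempty finite set $\Omega\subset\mathbb R^m$, let $D(j)$ be the dimension of the space of restrictions to $\Omega$ of polynomials of degree at most $j$.

**Claim 1.** *For every integer $r\ge1$, there is an integer $n$ with $0\le n\le(2m-1)r$ and $D(n+r)\le2D(n)$.*

*Proof.* We use standard monomials [8]. Order the monomials by degree, breaking ties lexicographically. Call an exponent $\alpha\in\mathbb N^m$ *standard* if, on $\Omega$, the monomial $w^\alpha$ is not a linear combination of earlier monomials. Then $D(j)$ counts the standard exponents with $|\alpha|\le j$.

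Multiplication by $w^\beta$ preserves the order. Hence, if $\alpha$ is not standard, neither is $\alpha+\beta$. It follows that the coordinatewise map $\alpha\mapsto\lfloor\alpha/2\rfloor$ sends standard exponents to standard exponents. This map is at most $2^m$-to-one, so $D(2mr)\le2^mD(mr)$.

The $m$ ratios $D(n+r)/D(n)$, for $n=mr,(m+1)r,\dots,(2m-1)r$, therefore have product at most $2^m$. One of them is at most 2. ∎

**Claim 2.** *Let $\ell_i$, $f$ and $r$ be as in Lemma 1, and let $\mu$ be a probability measure with finite support $\Omega\subset B$. For each $v\in\Omega$, choose $i(v)$ with $\ell_{i(v)}(v)=f(v)$. There are polynomials $(q_v)_{v\in\Omega}$ of degree at most $2mr-1$, not all zero on $\Omega$, such that*
$$\sum_{v\in\Omega}\int q_v^2\,\big(f-\ell_{i(v)}\big)\,d\mu\le\frac1{r^2}\sum_{v\in\Omega}\int q_v^2\,d\mu.$$

*Proof.* Give $\mathbb R^\Omega$ its standard inner product, and define
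$$\mathcal V_j=\big\{\big(\sqrt{\mu(w)}\,q(w)\big)_{w\in\Omega}:\deg q\le j\big\},\qquad\mathcal V_{-1}=\{0\}.$$
These spaces are nested, $\dim\mathcal V_j=D(j)$, and $\mathcal V_j=\mathbb R^\Omega$ for large $j$. Let $E_j$ be the orthogonal projector onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$. The $E_j$ are mutually orthogonal and sum to $I$.

Let $p_w=\nabla\ell_{i(w)}$. For $c=1,\dots,m$, let $X_c$ and $P_c$ be the diagonal matrices whose entries at $w$ are the $c$-th coordinates of $w$ and $p_w$, respectively. Since $\|w\|\le1$ and $\|p_w\|\le1$,
$$\sum_cX_c^2\preceq I,\qquad\sum_cP_c^2\preceq I.\tag{A.1}$$
The matrix $X_c$ is symmetric and maps $\mathcal V_j$ into $\mathcal V_{j+1}$. Therefore
$$E_jX_cE_l=0\qquad\text{if }|j-l|\ge2.\tag{A.2}$$

Take $n$ from Claim 1, and define the symmetric matrix
$$A=\sum_ja_jE_j,\qquad a_j=\begin{cases}1&j\le n,\\ 1-(j-n)/r&n<j<n+r,\\ 0&j\ge n+r.\end{cases}$$
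Its columns lie in $\mathcal V_{n+r-1}\subseteq\mathcal V_{2mr-1}$. We can thus write $A_{wv}=\sqrt{\mu(w)}\,q_v(w)$ with $\deg q_v\le2mr-1$, and
$$\sum_v\int q_v^2\,d\mu=\|A\|_{\mathsf F}^2=\sum_ja_j^2\operatorname{rank}E_j\ge D(n)\ge1.\tag{A.3}$$

Let $\Delta(w,v)=f(w)-\ell_{i(v)}(w)$. The quantity to be bounded is $S=\sum_{w,v}A_{wv}^2\Delta(w,v)$. By the choice of $i(\cdot)$,
$$\Delta(w,v)+\Delta(v,w)=(w-v)\cdot(p_w-p_v).$$
Write $[A,M]=AM-MA$. The $(w,v)$ entry of $[A,X_c]$ is $A_{wv}(v-w)_c$, and that of $[A,P_c]$ is $A_{wv}(p_v-p_w)_c$. Since $A$ is symmetric,
$$2S=\sum_{w,v}A_{wv}^2\,(w-v)\cdot(p_w-p_v)=\sum_c\big\langle[A,X_c],[A,P_c]\big\rangle_{\mathsf F}.$$

We now evaluate this inner product block by block. For any matrix $M$, we have $E_j[A,M]E_l=(a_j-a_l)E_jME_l$. Hence
$$2S=\sum_{j,l}(a_j-a_l)^2\sum_c\big\langle E_jX_cE_l,\ E_jP_cE_l\big\rangle_{\mathsf F}.$$
By (A.2), only the terms with $|j-l|=1$ contribute. The terms $(j,j+1)$ and $(j+1,j)$ are equal by transposition, so
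$$S=\sum_j(a_j-a_{j+1})^2\sum_c\big\langle E_jX_cE_{j+1},\ E_jP_cE_{j+1}\big\rangle_{\mathsf F}.\tag{A.4}$$

By (A.1),
$$\sum_c\|E_jX_cE_{j+1}\|_{\mathsf F}^2\le\operatorname{Tr}\Big(E_{j+1}\sum_cX_c^2\Big)\le\operatorname{rank}E_{j+1},$$
and the same bound holds for the $P_c$. By Cauchy–Schwarz, the inner sum in (A.4) is at most $\operatorname{rank}E_{j+1}$. The difference $a_j-a_{j+1}$ equals $1/r$ for $n\le j<n+r$ and is zero otherwise. Claim 1 and (A.3) now give
$$S\le\frac{D(n+r)-D(n)}{r^2}\le\frac{D(n)}{r^2}\le\frac1{r^2}\sum_v\int q_v^2\,d\mu.\qquad∎$$

**Proof of Lemma 1.** Let $\mathcal C\subset C(B)$ be the convex cone of functions
$$\sum_iW_i\,(f-\ell_i-\eta),$$
where each $W_i$ is a sum of squares of polynomials of degree at most $2mr-1$. We must show that $\mathcal C$ contains a function that is strictly negative on $B$.

Suppose it does not. The strictly negative functions form an open convex cone disjoint from $\mathcal C$. By the Hahn–Banach theorem, some nonzero continuous linear functional is nonpositive on that cone and nonnegative on $\mathcal C$. This functional is positive. After scaling, it is therefore integration against a probability measure $\mu$ on $B$, and
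$$\int g\,d\mu\ge0\qquad\text{for all }g\in\mathcal C.$$

The span of $\mathcal C$ has a finite basis $g_1,\dots,g_M$. The vector $\int(g_1,\dots,g_M)\,d\mu$ lies in the convex hull of the compact set $(g_1,\dots,g_M)(B)$. We may therefore take $\mu$ to be finitely supported.

Apply Claim 2 and set $W_i=\sum_{v:\,i(v)=i}q_v^2$. The corresponding $g\in\mathcal C$ satisfies
$$\int g\,d\mu\le\Big(\frac1{r^2}-\eta\Big)\sum_v\int q_v^2\,d\mu<0,$$
a contradiction. ∎

The left side of the inequality in Lemma 1 is nonnegative. Hence $Z=\sum_iW_i$ is strictly positive on $B$. With $P=\sum_iW_i\ell_i$, we obtain
$$f-\eta<P/Z\le f\qquad\text{on }B.\tag{A.5}$$

The next claim supplies the convexity needed to apply this to value functions.

**Claim 3.** *In a smooth family, for every fixed stationary policy $\pi$ and every $(x,u)$, the function $w\mapsto Q^\pi_w(x,u)$ is $H^2$-Lipschitz. The function $Q_w^\pi(x,u)+H^3\|w\|^2$ is convex on $B$, with gradient of norm at most $3H^3$.*

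*Proof.* Let $M_w$ be the transition matrix on state-action pairs induced by $T_w$ and $\pi$. Then $Q=R+\gamma MQ$, $\|(I-\gamma M)^{-1}\|_{\infty\to\infty}\le H$, and $\|Q\|_\infty\le H$. Differentiating along a unit direction gives
$$Q'=(I-\gamma M)^{-1}(R'+\gamma M'Q),\qquad Q''=(I-\gamma M)^{-1}(R''+\gamma M''Q+2\gamma M'Q').$$
By Assumption B, $M'$ and $M''$ have $\infty\to\infty$ norm at most 1. Using $1+\gamma H=H$, we get
$$\|Q'\|_\infty\le H^2,\qquad\|Q''\|_\infty\le H(H+2\gamma H^2)\le2H^3.$$
Adding $H^3\|w\|^2$ makes every second directional derivative nonnegative, and increases the gradient norm by at most $2H^3$. ∎

**Proof of Proposition 1.** We first prove feasibility. Fix a state $x$, and set
$$F_u(w)=\frac{Q_w^*(x,u)+H^3\|w\|^2}{3H^3},\qquad F=\max_uF_u,\qquad\tau=\frac1{4r^2},\qquad\eta=\frac3{2r^2}.$$
The function $Q^*_w(x,u)$ is the maximum of $Q_w^\pi(x,u)$ over the finitely many deterministic stationary policies. By Claim 3, $F_u$ is 1-Lipschitz, and at each point of $B$ it is touched by an affine minorant with gradient of norm at most 1. Taking these minorants on a finite $\tau/2$-net gives a finite family $(\ell_i)_{i\in I_u}$ with
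$$F_u-\tau\le\max_{i\in I_u}\ell_i\le F_u.$$

Apply Lemma 1 to the disjoint union of these families. By (A.5), $P/Z>F-\tau-\eta$ on $B$. Define the polynomials
$$\theta_u=\sum_{i\in I_u}W_i\,\big((\ell_i+\tau)Z-P\big).$$
They have degree at most $8mr$, and $\sum_u\theta_u=\tau Z^2$.

Suppose that $\operatorname{gap}_w(x,u)\ge6H^3/r^2$. Then $F_u(w)\le F(w)-2/r^2=F(w)-\eta-2\tau$. For each $i\in I_u$,
$$\ell_i(w)+\tau\le F(w)-\eta-\tau<P(w)/Z(w),$$
and so $\theta_u(w)\le0$. The coefficient vectors of the polynomials $\theta_u/(\tau\min_BZ^2)$ therefore satisfy (2) on all of $B$.

Next, consider any solution of (2), any $w\in\mathcal W$ and any state. After Step 3, some logit is at least $\ln(|\mathcal U|r^2)$. Every action with gap at least $6H^3/r^2$ has a nonpositive logit, so these actions have total probability at most $1/r^2$. All gaps are at most $2H$. The expected gap is thus at most
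$$\frac{6H^3+2H}{r^2}\le\frac{8H^3}{r^2}.$$
By (1), the loss from every start state is at most $8H^4/r^2\le\varepsilon$.

Finally, $8r+1\le(8\sqrt8+9)H^2/\sqrt\varepsilon$, so
$$k=\binom{8mr+m}{m}\le\big(e(8r+1)\big)^m\le\left(\frac{100H^2}{\sqrt\varepsilon}\right)^m.\qquad∎$$

The lower bounds use the following fact. For $0<\delta\le1$, the ball $B$ contains points $w_1,\dots,w_N$ at pairwise distances at least $\delta$, with $N\ge\max\{2,\delta^{-m}\}$. To see this, extend two antipodal unit vectors to a maximal such set. The balls of radius $\delta$ around its points cover $B$, and comparing volumes gives the bound. Below, to *terminate* means to move to an absorbing state with zero reward.

**Proof of Proposition 2.** Take such points with $\delta=16\sqrt\varepsilon$, and let $\mathcal U=\{1,\dots,N\}$. For each $\sigma\in\{1,2\}^N$, create three states $\sigma$, $(\sigma,1)$ and $(\sigma,2)$:

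- In state $\sigma$, an action $u\in\{1,2\}$ pays 0 and leads to $(\sigma,u)$. Every other action pays $-1$ and terminates.
- In state $(\sigma,u)$, action $i$ pays $\frac12w_i\cdot w-\frac14\|w_i\|^2$ if $\sigma_i=u$, and pays $-1$ otherwise. It then terminates.

This family satisfies Assumptions A and B.

In task $w_j$, the affine reward with index $i$ equals $(\|w_j\|^2-\|w_i-w_j\|^2)/4$. The optimal action in state $\sigma$ is therefore $\sigma_j$. Every other action has gap at least $\gamma\delta^2/4\ge\delta^2/8$.

Fix a dictionary with $k$ factors and arbitrary coefficients $s_1,\dots,s_N$ for these tasks. Define
$$\hat\sigma_j=\begin{cases}1&\text{if }(L_{\sigma,1}-L_{\sigma,2})\cdot s_j>0,\\2&\text{otherwise.}\end{cases}$$
If $\hat\sigma_j\ne\sigma_j$, the policy for task $j$ chooses $\sigma_j$ with probability at most $1/2$. By (1), it then loses at least $\delta^2/16=16\varepsilon$ from state $\sigma$. Draw $\sigma$ and $j$ independently and uniformly. If the expected loss is at most $\varepsilon$, then
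$$\Pr(\hat\sigma_j\ne\sigma_j)\le1/16.\tag{A.6}$$

Open homogeneous halfspaces in $\mathbb R^k$ shatter no $k+1$ vectors. Indeed, take a dependence $\sum_jc_js_j=0$ with some $c_j>0$. No linear functional is positive on exactly those $s_j$ with $c_j>0$. By Sauer's lemma [20], the vector $\hat\sigma$ takes at most $\sum_{i\le k}\binom Ni$ values. If $k\le N/8$, this is at most $2^{Nh(1/8)}$, where $h$ is the binary entropy function.

The vector $\sigma$ is determined by $\hat\sigma$ and the $N$ indicators of $\hat\sigma_j\ne\sigma_j$. Subadditivity of entropy and concavity of $h$ [9], together with (A.6), give
$$N\le Nh(1/8)+Nh(1/16)<0.89N.$$
This is impossible, so $k>N/8\ge\delta^{-m}/8$. ∎

**Proof of Proposition 3.** We begin with the upper bound. If $n<4m$, the constant $f(0)$ has error at most $1\le64m^2/n^2$. Otherwise, let $r=\lfloor n/(4m)\rfloor\ge n/(8m)$. Subgradients of $f$ at interior points have norm at most 1. Using fine nets of interior points, we can approximate $f$ uniformly by finite maxima of affine functions with such gradients. Applying (A.5) to these maxima and letting $\eta\downarrow1/r^2$ gives
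$$\mathcal R_n(f)\le1/r^2\le64m^2/n^2.$$

For the lower bound, take separated points with $\delta=m/(11n)$. For $J\subseteq\{1,\dots,N\}$, define the convex 1-Lipschitz function
$$f_J(w)=\max\Big(\{-1\}\cup\big\{w_i\cdot w-\tfrac12\|w_i\|^2:i\in J\big\}\Big).$$
We have $f_J(w_j)=\|w_j\|^2/2$ if $j\in J$, and $f_J(w_j)\le(\|w_j\|^2-\delta^2)/2$ otherwise.

Suppose that every $f_J$ has an approximant $P/Z$ of degree at most $n$ with error less than $\delta^2/4$. The polynomial
$$P(w)-Z(w)\big(\tfrac12\|w\|^2-\tfrac14\delta^2\big)$$
has degree at most $n+2$. It is positive at $w_j$ for $j\in J$ and negative at the other points. Polynomials of this degree thus realize every sign pattern on the $N$ points, so the $N$ evaluation functionals are linearly independent. Since $n+m+2\le4n$,
$$\delta^{-m}\le N\le\binom{n+m+2}{m}\le\Big(\frac{4en}{m}\Big)^m<\delta^{-m},$$
a contradiction. Hence some $J$ has $\mathcal R_n(f_J)\ge\delta^2/4=m^2/(484n^2)$. ∎

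## B Proofs for the baselines

**Proof of Proposition 4.** By Claim 3, both $V_w^\pi(x)$ and $V_w^*(x)$ are $H^2$-Lipschitz in $w$. An optimal policy for one task is therefore $\varepsilon$-optimal for all tasks within distance $\varepsilon/(2H^2)$. The ball has a net of this radius with at most $(1+4H^2/\varepsilon)^m$ points.

For the lower bound, take separated points with $\delta=5\varepsilon$. For each pair $i<j$, create a state with two terminating actions that pay
$$\pm\frac{w_i-w_j}{2\|w_i-w_j\|}\cdot\Big(w-\frac{w_i+w_j}2\Big).$$
Tasks $w_i$ and $w_j$ prefer opposite actions there, and in each task the other action has gap $\|w_i-w_j\|/2$. For any policy, the two losses from this state sum to $\|w_i-w_j\|/2>2\varepsilon$. No policy is $\varepsilon$-optimal for both tasks, so the library needs at least $N$ policies. ∎

**Proof of Proposition 5.** All constants in this proof depend only on $m$. Let $a=m^{-1/2}$, and view the cube $C=[-a/2,a/2]^m\subset B$ as a torus with its uniform probability measure. For $z\in C$ and $\rho\in[a/8,a/4]$, define
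$$g_{z,\rho}(w)=\max\Big\{0,\ \max_{z'\in(z+a\mathbb Z^m)\cap B}\frac{\rho^2-\|w-z'\|^2}{10}\Big\}.$$
On $C$, this is the periodization of $(\rho^2-\|w-z\|^2)_+/10$. Indeed, the translated bumps are disjoint, and those that meet $C$ have centers in $B$.

The function $g_{z,\rho}$ is the optimal value of a state whose actions pay the displayed rewards and terminate. These rewards satisfy Assumptions A and B. A predecessor state with zero reward has $Q^*=\gamma g_{z,\rho}$. We include such states for a finite $\varepsilon$-net of the functions $g_{z,\rho}$ in the uniform norm, repeating actions as needed to obtain a common action set.

Given a factorization, every $g_{z,\rho}$ is uniformly within $3\varepsilon$ of the span of the $k$ coordinates of $s(\cdot)$. The functions $g_{z,\rho}$ share a Lipschitz constant. We may therefore make $s$ piecewise constant on a fine grid, and so measurable, at the cost of raising this error to $4\varepsilon$.

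Draw $z$ and $\rho$ independently and uniformly. By translation invariance, the operator $\mathbb E[g_{z,\rho}\otimes g_{z,\rho}]$ on $L^2(C)$ is diagonal in the Fourier basis. Its eigenvalue at the frequency $\xi\in(2\pi/a)\mathbb Z^m$ is $\mathbb E_\rho|\hat g_{0,\rho}(\xi)|^2$. With $\nu=m/2+1$, the Bochner–Riesz formula and the asymptotics of the Bessel function $J_\nu$ [22, Chapter IV] give
$$\hat g_{0,\rho}(\xi)=c\,\rho^{\nu}\|\xi\|^{-\nu}J_\nu(\rho\|\xi\|),\qquad J_\nu(t)=\sqrt{\frac2{\pi t}}\cos\Big(t-\frac{\pi\nu}2-\frac\pi4\Big)+O(t^{-3/2}).$$
After averaging over $\rho$, the eigenvalue at $\xi$ is at least $c'\|\xi\|^{-m-3}$ for all sufficiently large $\|\xi\|$. Counting lattice points shows that the decreasingly ordered eigenvalues satisfy $\lambda_{2k}\ge c''k^{-1-3/m}$.

The mean squared distance from $g_{z,\rho}$ to any subspace of dimension at most $k$ is at least $\sum_{j>k}\lambda_j$. Thus
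$$16\varepsilon^2\ge\sum_{j>k}\lambda_j\ge k\lambda_{2k}\ge c''k^{-3/m},$$
which gives $k\ge c_m\varepsilon^{-2m/3}$. ∎
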